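# Sharp Saddle Weights and Flat Gaussian Components in Constant-Step Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant laws of stochastic approximation with a small constant step $a$ are close to Gaussian mixtures indexed by the roots of the drift. A saddle drops out of the mixture when the noise excites one of its unstable directions (Li and Wu, 2026). We determine how far this exclusion can be strengthened. Under the same finite-variance assumptions, an excited saddle has weight $o(a\log(1/a))$, where the previous bound was at best $O(\sqrt a)$. A planar gradient example shows that no smaller order holds. For additive noise we replace excitation by a weaker bracket condition, which for analytic drifts is exact as a condition on the drift and the noise directions. The condition is rigid: a Gaussian component of full rank on the stable subspace forces the local stable manifold to be affine. The diffusion approximation has no such rigidity. For one objective it keeps weight $1-O(a)$ at a saddle to which the recursion gives weight $o(a\log(1/a))$. Two further examples show that flatness needs both the rank condition and additivity.

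## 1 Introduction

At a small constant step, a stationary iterate of stochastic gradient descent (SGD) resembles a draw from a Gaussian mixture with one component per critical point. Li and Wu (2026) prove this, under second-moment noise assumptions, for the stochastic approximation (SA) recursion
$$X_{n+1}=X_n-ag(X_n)+a\xi(X_n,\zeta_{n+1}),\qquad X_n\in\mathbb R^d. \tag{1}$$
Their mixture may have components at saddles. They rule out a saddle whose noise has an unstable component, and they exhibit a saddle of weight one whose noise acts along an invariant straight line. How much weight can an excluded saddle keep, and which saddles can occur in the mixture?

The first obstacle is that the known weight bound comes from a Gaussian approximation and inherits its error. That error is at best of order $\sqrt a$, and it has no rate under second moments alone. The second obstacle is that the root covariance carries only first-order information. Noise in a stable direction can reach an unstable one through a nonlinear term of any order, or through discretization alone. The resulting displacement can be a high power of $a$, while the innovations need have neither a density nor a third moment.

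We handle both obstacles by comparing weight with flux. The stationary flux out of a neighborhood of a root is $o(a^2)$ per step. If the root has weight at least of order $a\log(1/a)$, its conditional law is therefore almost stationary for much longer than $a^{-1}\log(1/a)$ steps. Over that horizon the instability amplifies every perturbation of polynomial size. The conditional law must then satisfy constraints to all orders in $a$, and these constraints determine the geometry of the saddle.

**Contributions.** *Sharp weights.* Theorem 3.1 bounds the weight of an excited saddle by $o(a\log(1/a))$, and Theorem 3.2 gives the matching lower bound. *Exact exclusion.* Theorem 3.4 identifies the analytic saddles that additive noise with given directions can occupy. *Flatness.* Theorem 4.1 shows that full-rank saddle components require a flat stable manifold. Propositions 4.2 and 4.3 show that this fails for the diffusion approximation, for lower rank and for state-dependent noise.

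**Relation to existing theory.** Table 1 lists the closest results on invariant laws. Recent quantitative Gaussian approximations concern a single attracting root (Wang et al., 2026; Zhang and Xie, 2026).

*Table 1: Stationary weight of saddles in constant-step SA.*

| Work | Noise | Conclusion |
|---|---|---|
| Fort and Pagès (1999) | Square integrable, exciting | No mass in the limit |
| Azizian et al. (2024) | Sub-Gaussian, nondegenerate | Exponentially small weight |
| Li and Wu (2026), Thm. G.4 | Finite variance, exciting | $O(\sqrt a)$ plus tail and covariance moduli |
| This paper | Finite variance, exciting | $o(a\log(1/a))$, sharp |
| This paper | Finite variance, additive, any rank | Exact criterion and flatness |

Nonconvergence to excited saddles under decreasing steps is due to Pemantle (1990) and Brandière and Duflo (1996); see also Raimond and Tarrès (2023). Qiu et al. (2026) study saddle avoidance by trajectories without excitation, using a pathwise Lyapunov–Perron construction. We also use that classical construction. Our logarithm reflects the logarithmic exit time from a hyperbolic point (Kifer, 1981).

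The Lie algebra in our criterion comes from discrete-time accessibility theory (Jakubczyk and Sontag, 1990). Propagating smallness along brackets follows the pattern of probabilistic proofs of Hörmander's theorem (Norris, 1986), and Lemma D.1 is a formal counterpart of the orbit theorem of Nagano (1966). Rigidity caused by imposing a property at all small steps is also known in sampled-data control (Arapostathis et al., 1989). Chen et al. (2023) show that symmetries create affine sets that trap SGD. Theorem 4.1 goes in the opposite direction, deducing an affine set from trapping.

## 2 Model and assumptions

The $\zeta_n$ are i.i.d., and the map $\xi$ is the same for all $a$. Let $P_a$ be the transition kernel, $\mathcal I_a$ its set of invariant probabilities, and $C(x)$ the covariance of $\xi(x,\zeta_1)$. Noise is *additive* when $\xi$ does not depend on $x$. We keep the standing assumption of Li and Wu (2026).

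**Assumption 2.1.**

1. The noise is centered, and $\operatorname{tr}C(x)\le c_0+c_1|g(x)|^2$. The covariance is continuous at each root of $g$, and $P_a$ is Feller for small $a$.
2. The drift is $C^2$ and globally Lipschitz, with $\langle x,g(x)\rangle\ge c_2|x|^2-c_3$ for some $c_2>0$. Its root set $\mathcal M$ is finite and nonempty. At each root, $Dg$ has no eigenvalue on the imaginary axis.
3. Some $U\in C^2$, with at most quadratic growth and bounded Hessian, satisfies $\langle\nabla U,g\rangle\ge c_4|g|^2$ with $c_4>0$.

Fix a root $m$ and put $A=Dg(m)$, $C=C(m)$ and $V=\operatorname{range}C$. Let $E^s$ and $E^u$ be the spectral subspaces of $A$ for eigenvalues with positive and negative real part, with projectors $P^s$ and $P^u$. We call $m$ a *saddle* if $E^u\ne0$. It is *compatible* if $V\subset E^s$, and *excited* otherwise. Its Gaussian component is
$$\bar\Gamma=\mathsf N(0,\bar S),\qquad \bar S=\int_0^\infty e^{-At}P^sC(P^s)^Te^{-A^Tt}\,dt .$$
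Let $\mathcal C$ be the Voronoi cell of $m$ in $\mathcal M$. For $\pi_a\in\mathcal I_a$, write
$$w_a=\pi_a(\mathcal C),\qquad w_a^*=\sup_{\pi\in\mathcal I_a}\pi(\mathcal C).$$

We use four results of Li and Wu (2026). They hold under Assumption 2.1, and the estimates are uniform over $\pi\in\mathcal I_a$.

- **(F1)** (Theorem 3.1.) For small $a$, $\mathcal I_a\neq\varnothing$ and $\mathbb E_\pi\operatorname{dist}(X_0,\mathcal M)^2\le Ka$.
- **(F2)** (Lemma E.2.) Let $r$ be small, and let $0\le\chi\le1$ be smooth, equal to one on $B(m,r/2)$ and zero outside $B(m,r)$. Then $\mathbb E_\pi|\chi(X_1)-\chi(X_0)|=o(a^2)$.
- **(F3)** (Lemma A.2.) As $x\to m$, the law of $\xi(x,\zeta_1)$ converges to that of $\xi(m,\zeta_1)$, weakly and in second moment.
- **(F4)** (Lemma B.2.) Let $\mathcal Lf(z)=-\langle Az,\nabla f(z)\rangle+\frac12\operatorname{tr}(CD^2f(z))$. Suppose a probability $\nu$ with finite second moment satisfies $\nu(\mathcal Lf)=0$ for all $f\in C_c^2$. Then $m$ is compatible and $\nu=\bar\Gamma$.

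## 3 Saddle weights and exact exclusion

We first show that a small weight already forces a Gaussian component. The conditional limit of Li and Wu assumes $\liminf w_a>0$.

**Theorem 3.1 (Weight threshold).** *Under Assumption 2.1, suppose that along a sequence $a\downarrow0$ the laws $\pi_a\in\mathcal I_a$ satisfy*
$$\liminf\frac{w_a}{a\log(1/a)}>0. \tag{2}$$
*Then $m$ is compatible, and for $X\sim\pi_a$ the law of $(X-m)/\sqrt a$ given $X\in\mathcal C$ converges weakly to $\bar\Gamma$. In particular, every excited saddle satisfies*
$$w_a^*=o\bigl(a\log(1/a)\bigr). \tag{3}$$

The order in (3) cannot be lowered, even for a gradient drift with uniformly elliptic noise.

**Theorem 3.2 (Matching lower bound).** *There is a smooth gradient drift on $\mathbb R^2$, with a saddle $m$, that has the following property. For every positive function $\epsilon(a)\to0$, there is a noise satisfying Assumption 2.1 and $C(x)\succeq I$ for which*
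$$w_a\ge\epsilon(a)\,a\log(1/a)$$
*for every invariant law and all small $a$. There is also an additive noise with $C\succ0$ for which this inequality holds along a sequence $a\downarrow0$.*

In the example, rare jumps carry the chain from a minimum to within $O(\sqrt a)$ of the stable manifold of the saddle. Each such visit lasts at least a constant multiple of $a^{-1}\log(1/a)$ steps with high probability.

**Excitation at higher order.** Let the noise be additive and let $g$ be $C^\infty$ near $m$. For $0<a<1/\|A\|$, the map $T_a(x)=x-ag(x)$ is a local diffeomorphism fixing $m$. Regard each $v\in V$ as a constant vector field. The push-forward $(T_a^n)_*v$ describes the effect of a small kick in direction $v$ after $n$ steps. Let $\mathfrak L_a$ be the Lie algebra of germs at $m$ generated by
$$\{(T_a^n)_*v:\ n\in\mathbb Z,\ v\in V\},$$
and put $L_a=\{Y(m):Y\in\mathfrak L_a\}$.

**Definition 3.3.** The root is *fully compatible* if $L_a\subset E^s$ for all $0<a<1/\|A\|$.

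Since $V\subset L_a$, full compatibility implies compatibility. For a fixed bracket expression $Y$, the vector $Y(m)$ is a rational function of $a$, computed from finitely many derivatives of $g$ at $m$. One bracket at one step size therefore certifies that the condition fails.

**Theorem 3.4 (Exact criterion).** *Under Assumption 2.1, let the noise be additive and let $g$ be $C^\infty$ near $m$.*

1. *If $m$ is not fully compatible, then $w_a^*=o(a\log(1/a))$.*
2. *If $m$ is fully compatible and $g$ is real-analytic near $m$, there is $\epsilon_0>0$, depending only on $g$, such that $w_a^*=1$ for all small $a$ whenever $|\xi|\le\epsilon_0$ almost surely.*

For an analytic drift and a given noise subspace $V$, exactly one of two cases occurs. Either every centered finite-variance additive noise spanning $V$ obeys (3), or every sufficiently small bounded one admits an invariant law of weight one at $m$.

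## 4 Flatness and its limits

Full compatibility must hold for a whole interval of steps, which makes it very restrictive. Write
$$g_k(y)=\frac1{k!}D^kg(m)[y,\dots,y],\qquad H=V+AV+\dots+A^{d-1}V.$$
At a compatible root, $H$ is the range of $\bar S$, and hence the support of $\bar\Gamma$.

**Theorem 4.1 (Flatness).** *In the setting of Theorem 3.4, suppose $m$ is fully compatible; this holds whenever (3) fails. If $k\ge2$ and $g_l(H)\subset H$ for all $l<k$, then $g_k(H)\subset E^s$. In particular:*

1. *$g_2(H)\subset E^s$.*
2. *If $\operatorname{rank}\bar S=\dim E^s$, then $y\mapsto P^ug(m+y)$ on $E^s$ vanishes to infinite order at $0$. If $g$ is also analytic near $m$, the local stable manifold of $\dot x=-g(x)$ is an open piece of $m+E^s$.*

Conversely, a compatible root with an affine local stable manifold is fully compatible, because every generator of $\mathfrak L_a$ is tangent to that manifold. In the plane, the rank condition holds at every compatible saddle with $C\neq0$. An invariant straight segment, as in the example of Li and Wu, is thus the only way for an analytic planar saddle to keep weight under nonzero additive noise.

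A diffusion can stay on a curved invariant surface that an Euler step leaves. This changes the possible weights by an amount of order one.

**Proposition 4.2 (The diffusion approximation selects different saddles).** *There is a smooth $F:\mathbb R^3\to\mathbb R$, with a saddle $m$, such that $g=\nabla F$ satisfies parts 2 and 3 of Assumption 2.1 and:*

1. *For every $a>0$, the diffusion $dY=-\nabla F(Y)\,dt+\sqrt a\,e_1\,dB$ has an invariant law with $\mathbb E|Y-m|^2\le2a$.*
2. *For every centered scalar $\eta$ of variance one, recursion (1) with $\xi=\eta e_1$ has $w_a^*=o(a\log(1/a))$.*

For Gaussian $\eta$, the recursion in part 2 is exactly the Euler–Maruyama scheme of the diffusion in part 1.

Neither the rank condition nor additivity can be removed from the flatness conclusion. In both examples below, the chain lives on a curved set that changes with $a$.

**Proposition 4.3 (Curved saddle components).** *Each of the following occurs under Assumption 2.1, with a smooth drift that is polynomial near a saddle $m$ and with $w_a^*=1$ for all small $a$.*

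1. *The noise is additive, $d=7$, and no proper affine subspace containing $m+V$ is locally invariant under the drift.*
2. *The noise is a smooth vector field times a random sign, $d=2$, $\operatorname{rank}\bar S=\dim E^s=1$, and $g_2(E^s)\not\subset E^s$.*

In the second example, freezing the noise at its value at $m$ gives (3), by Theorem 4.1. So the drift and the noise law at the root do not determine whether a saddle component exists.

## 5 Discussion

Under finite variance, $a\log(1/a)$ is the exact weight at which a root must become compatible and conditionally Gaussian. For additive noise, the excitation hypothesis can be weakened to the failure of full compatibility. For analytic drifts, no weaker condition on $(g,V)$ suffices.

Theorem 3.1 asserts weak convergence only, and says nothing about conditional covariances when the weight vanishes. The converse in Theorem 3.4 uses small bounded noise, since larger kicks make the weight depend on global communication. We do not know whether the first phenomenon in Proposition 4.3 can occur for a gradient drift. An exact criterion for state-dependent noise also remains open.

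## Guide to the appendices

| Question | Location |
|---|---|
| Almost stationary laws and the weight threshold | Appendix A |
| The matching lower bound | Appendix B |
| Necessity of full compatibility | Appendix C |
| Sufficiency for analytic drifts | Appendix D |
| Flatness | Appendix E |
| Diffusion and curved examples | Appendix F |

In Appendices A and C–E we translate $m$ to $0$ and write $M=I-aA$ and $B_r=B(0,r)$. Positive constants $K$ and $c$ vary from line to line and do not depend on $a$ or on time horizons. The symbol $O(a^\infty)$ means $O(a^n)$ for every $n$.

## A Almost stationary laws near a root

### A.1 A two-point representation

We have $M=\exp(-aA+O(a^2))$, where the exponent commutes with $A$. Hence there is $\gamma>0$ such that, for small $a$,
$$\|M^nP^s\|+\|M^{-n}P^u\|\le Ke^{-2\gamma an}\qquad(n\ge0). \tag{4}$$
Put $G_{nk}=aM^{n-1-k}P^s$ for $0\le k<n$, and $G_{nk}=-aM^{n-1-k}P^u$ for $k\ge n$. For a fixed constant $K_0$,
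$$\sum_k\|G_{nk}\|e^{\gamma a|n-k|}\le K_0,\qquad\sum_k\|G_{nk}\|^2\le Ka. \tag{5}$$

Cutting off $g(x)-Ax$ at scale $r$ gives a compactly supported map $\rho$ that equals it on $B_r$. The map $\rho$ is as smooth as $g$ is near $0$, and its Lipschitz constant is $O(r)$. Fix $r$ so small that this constant is at most $1/(2K_0)$, that $\overline B_r\subset\mathcal C$, and that (F2) applies.

Consider the recursion $x_{n+1}=Mx_n+a\{\eta_n-\rho(x_n)\}$ for $0\le n<N$, with $P^sx_0=y$ and $P^ux_N=z$. Solving the stable part forward and the unstable part backward shows that it is equivalent to
$$x_n=M^ny+M^{n-N}z+\sum_{k<N}G_{nk}\{\eta_k-\rho(x_k)\},\qquad0\le n\le N. \tag{6}$$
If positive weights satisfy $\omega_k\le e^{\gamma a|n-k|}\omega_n$, then for finite nonnegative $s_0,\dots,s_N$,
$$s_n\le\omega_n+\frac1{2K_0}\sum_{k<N}\|G_{nk}\|s_k\ \text{ for all }n\quad\Longrightarrow\quad s_n\le2\omega_n\ \text{ for all }n. \tag{7}$$
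Indeed, (5) gives $\max s_n/\omega_n\le1+\frac12\max s_n/\omega_n$.

### A.2 From weight to survival

**Lemma A.1.** *Assume (2), and let $\tau$ be the exit time from $B_r$. There are probabilities $\mu_a$ on $B_r$, even integers $N=N_a$ and numbers $\delta_a\ge0$ with*
$$aN/\log(1/a)\to\infty,\qquad N\delta_a\to0,$$
*such that:*

- *(a) $\mu_a-\pi_a(\cdot\mid\mathcal C)\to0$ in total variation;*
- *(b) $|\mu_aP_af-\mu_af|\le\delta_a\|f\|_\infty$ for bounded measurable $f$;*
- *(c) $\mathbb P_{\mu_a}(\tau\le N)\le N\delta_a$;*
- *(d) $\limsup_a\int\min\{|x|^2/a,R\}\,\mu_a(dx)\le K$, with $K$ independent of $R$.*

*Proof.* Take $\chi$ from (F2), and set $q_a=\pi_a\chi$ and $\mu_a(dx)=\chi(x)\pi_a(dx)/q_a$. By (F1), $0\le w_a-q_a\le Ka=o(w_a)$, which gives (a). Put
$$\delta_a=q_a^{-1}\mathbb E_{\pi_a}|\chi(X_1)-\chi(X_0)|.$$
By (F2) and (2), $\delta_a=o(a/\log(1/a))$, so a suitable $N$ exists.

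Stationarity gives
$$q_a(\mu_aP_af-\mu_af)=\mathbb E_{\pi_a}[\{\chi(X_0)-\chi(X_1)\}f(X_1)],$$
which proves (b). Since $\chi(X_\tau)=0$,
$$\chi(X_0)\mathbf 1\{\tau\le N\}\le\sum_{k<N}|\chi(X_{k+1})-\chi(X_k)|.$$
Taking stationary expectations proves (c).

For (d), start the chain from $\mu_a$ and put $\eta_k=\xi(X_k,\zeta_{k+1})\mathbf 1\{k<\tau\}$. These are martingale differences with bounded variances. By orthogonality and (5), $\sum_kG_{nk}\eta_k$ has $L^2$ norm at most $K\sqrt a$. On $\{\tau>N\}$ the chain satisfies (6) with bounded $y$ and $z$. Apply (7) with
$$s_n=\|X_n\mathbf 1\{\tau>N\}\|_{L^2},\qquad\omega_n=K\bigl(\sqrt a+e^{-\gamma an}+e^{-\gamma a(N-n)}\bigr).$$
This gives $s_{N/2}^2\le Ka$. By (b), the law of $X_{N/2}$ is within $N\delta_a$ of $\mu_a$ in total variation. Together with (c), this proves (d). ∎

*Proof of Theorem 3.1.* Let $\nu_a$ be the image of $\mu_a$ under $x\mapsto x/\sqrt a$. By (d), these laws are tight, and each limit point $\nu$ has a finite second moment. For $f\in C_c^2$ put
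$$\mathcal L_af(z)=a^{-1}\mathbb E\bigl[f\bigl(z-\sqrt a\,g(\sqrt az)+\sqrt a\,\xi(\sqrt az,\zeta_1)\bigr)-f(z)\bigr].$$
By (b), $|\nu_a(\mathcal L_af)|\le\|f\|_\infty\delta_a/a\to0$.

Taylor's formula gives $\mathcal L_af\to\mathcal Lf$ uniformly on compact sets. The remainder vanishes because $D^2f$ is bounded and uniformly continuous, and (F3) makes $|\xi(x_n,\zeta_1)|^2$ uniformly integrable along any sequence $x_n\to0$.

Since $g$ is Lipschitz, $|\sqrt a\,g(\sqrt az)|\le Ka|z|$. For $z$ outside a fixed ball, both $z$ and $z-\sqrt a\,g(\sqrt az)$ therefore lie outside the support of $f$. At such $z$,
$$|\mathcal L_af(z)|\le\tfrac12\|D^2f\|_\infty\operatorname{tr}C(\sqrt az).$$
Thus $\mathcal L_af$ is uniformly bounded on the support of $\nu_a$, and passing to the limit gives $\nu(\mathcal Lf)=0$.

Now (F4) and (a) prove the first assertion. If (3) failed at an excited saddle, some sequence of invariant laws would satisfy (2), a contradiction. ∎

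## B The matching lower bound

*Proof of Theorem 3.2.* Let $g=\nabla F$ with
$$F(x)=\tfrac12|x|^2-2\sqrt{1+|x|^2}+\tfrac4{15}x_1 .$$
Both $g(x)-x$ and $Dg$ are bounded, and $U=F$ is a descent function. The roots are the points $(t,0)$ with
$$h(t):=t-\frac{2t}{\sqrt{1+t^2}}+\frac4{15}=0.$$
The function $h$ is strictly concave for $t<0$ and strictly convex for $t>0$. Also $h(0)>0$, $h(4/3)=0$ and $h'(4/3)=71/125$. Hence it has three simple zeros $t_-<0<t_0<4/3$.

The Hessian at a root is $\operatorname{diag}(h'(t),-4/(15t))$. So $m_-=(t_-,0)$ is a minimum, $(t_0,0)$ is a maximum, and $m=(4/3,0)$ is a saddle. Put $D=4/3-t_-$.

Both noises constructed below have bounded, positive definite covariance. By Theorem 3.1, the weight of $m_-$ then tends to one. Moreover, under any choice of invariant laws, $Z=(X_0-m_-)/\sqrt a$ converges to a nondegenerate Gaussian.

**Length of a visit.** Choose $r<1/2$ with $B(m,2r)\subset\mathcal C$ and $h'>0$ on $[4/3-r,4/3+r]$. Let
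$$\Sigma_a=\{x:|x_1-4/3|\le r,\ |x_2|\le2\sqrt a\}.$$
Start the chain at $x\in\Sigma_a$. For small $a$, the noiseless orbit $\bar x_n$ of $(x_1,0)$ stays on the axis within $r$ of $m$. With $\Lambda=\operatorname{Lip}(g)$, Gronwall's inequality gives
$$\max_{n\le N}|X_n-\bar x_n|\le e^{\Lambda aN}\Bigl(2\sqrt a+\max_{n\le N}\Bigl|a\sum_{k<n}\xi(X_k,\zeta_{k+1})\Bigr|\Bigr).$$
Take $N=\lfloor\log(1/a)/(4\Lambda a)\rfloor$. By Doob's inequality, the right side has $L^2$ norm $O(a^{1/4}\sqrt{\log(1/a)})$. The chain therefore stays in $\mathcal C$ for $N$ steps with probability at least $1/2$.

For a two-sided stationary chain, the events
$$\{X_{-n-1}\notin\mathcal C,\ X_{-n}\in\Sigma_a,\ X_{-n},\dots,X_0\in\mathcal C\},\qquad0\le n<N,$$
are disjoint and contained in $\{X_0\in\mathcal C\}$. Hence
$$w_a\ge c\,a^{-1}\log(1/a)\;\mathbb P_{\pi_a}(X_0\notin\mathcal C,\ X_1\in\Sigma_a). \tag{8}$$

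**State-dependent noise.** Choose a continuous $\beta:[0,\infty)\to[0,1]$, supported in $[0,1]$, with $\beta(0)=0$ and
$$\beta(s)\ge\sup_{a\le2Ds}\sqrt{\epsilon(a)}\qquad\text{for small }s.$$
Let $W\sim\mathsf N(0,I)$, a fair sign $\sigma$ and a uniform variable $\Theta$ on $[0,1]$ be independent. With $s=|x-m_-|^2$, put
$$\xi(x,\zeta)=W+\sigma s^{-1}e_1\mathbf 1\{\Theta\le s^2\beta(s)\},$$
omitting the second term when $s=0$. This law is centered and weakly continuous in $x$, with covariance $I+\beta(s)e_1e_1^T$. So Assumption 2.1 holds.

The event $\bigl||Z|^{-2}-D\bigr|\le r/2$ has probability at least $c$. On it, $|Z|\le1$ and $a/s=|Z|^{-2}\le2D$. Given such a state, the jump occurs with $\sigma=1$ and $|W|\le1$ with probability at least $ca^2\sqrt{\epsilon(a)}$. In that case $X_1\in\Sigma_a$. By (8),
$$w_a\ge c\sqrt{\epsilon(a)}\,a\log(1/a),$$
which exceeds the required bound for small $a$.

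**Additive noise.** Choose $a_k\downarrow0$ strictly, with $a_1\le1/2$ and $\epsilon(a_k)\le4^{-k}$. Let $\xi_1$ equal each of $\pm D/a_k$ with probability $2^{-k}a_k^2$, and zero otherwise. Its variance is $2D^2$. Let $\xi_2$ be an independent fair sign.

At $a=a_k$, the conditions $|Z|\le1$ and $\xi_1=D/a_k$ imply $X_0\notin\mathcal C$ and $X_1\in\Sigma_a$. So (8) gives $w_{a_k}\ge c\,2^{-k}a_k\log(1/a_k)$, which suffices for large $k$. ∎

## C Necessity of full compatibility

We prove Theorem 3.4(1) by showing that (2) implies full compatibility. Work along the given sequence, and let $X\sim\mu_a$. By Lemma A.1(d), $X=O_{\mathbb P}(\sqrt a)$.

Call a family $f=(f_a)$ of real functions *tame* if the $f_a$ are smooth on a common ball about $0$, and their derivatives of each order, including order zero, are bounded there uniformly in small $a$. The ball may depend on the family. Since $X\to0$ in probability, values outside the ball play no role.

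A tame family is *negligible* if $a^{-n}f_a(X)\to0$ in probability for every $n$. The set $\mathcal N$ of negligible families is closed under sums and under multiplication by bounded sequences. Two further rules follow from the definition.

- **(N1)** If $f$ is tame and $af\in\mathcal N$, then $f\in\mathcal N$.
- **(N2)** If $f$ is tame and, for every $n$, differs from some element of $\mathcal N$ by $O(a^n)$ uniformly near $0$, then $f\in\mathcal N$.

Write $\mathsf Tf=f\circ T_a$.

**Lemma C.1.** *The operators $\mathsf T$, $\mathsf T^{-1}$ and $\partial_v$, $v\in V$, preserve $\mathcal N$.*

*Proof.* **Step 1: one update with a prescribed innovation.** For $\eta$ in the support of $\xi$, put $\mathsf S_\eta f(x)=f(T_ax+a\eta)$. We first claim that for each $n$ there is $c>0$ with
$$\mathbb P\{|p(\xi)|\ge c|p(\eta)|\}\ge c\quad\text{for all polynomials $p$ of degree at most }n. \tag{9}$$
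Let $O$ be the intersection of the support with the open unit ball about $\eta$. The restrictions of these polynomials to $O$ form a finite-dimensional space. On it, $\sup_O|p|$ and $\mathbb E[|p(\xi)|;\xi\in O]$ are both norms. Hence the second is at least $2c$ times the first, for some $c>0$, and (9) follows.

Let $f\in\mathcal N$, and take $\xi$ independent of $X$. Lemma A.1(b) gives $a^{-n}f(T_aX+a\xi)\to0$ in probability. Let $p_X$ be the degree-$n$ Taylor polynomial at $0$ of $\theta\mapsto f(T_aX+a\theta)$. Its remainder is $O(|a\theta|^{n+1})$, so $a^{-n}p_X(\xi)\to0$ in probability. Applying (9) conditionally on $X$ gives $a^{-n}p_X(\eta)\to0$ in probability. Thus $\mathsf S_\eta f\in\mathcal N$.

**Step 2: inverses.** Let $\mathsf S$ be $\mathsf S_\eta$ or $\mathsf T$. The operators $\mathsf S^{\pm1}$ and $(I-\mathsf S)/a$ preserve tameness. In the identity
$$\mathsf S^{-1}f=\sum_{k<n}(I-\mathsf S)^kf+\mathsf S^{-1}(I-\mathsf S)^nf,$$
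the last term is therefore $O(a^n)$. By (N2), if $\mathsf S$ preserves $\mathcal N$, then so does $\mathsf S^{-1}$.

**Step 3: derivatives.** For support points $\eta,\eta'$ and $v=\eta-\eta'$, the operator $\mathsf R=\mathsf S_{\eta'}^{-1}\mathsf S_\eta$ is the translation $f\mapsto f(\cdot+av)$. It preserves $\mathcal N$ by Steps 1 and 2. Newton's difference formula gives
$$a\,\partial_vf=\sum_{k=1}^n\frac{(-1)^{k-1}}k(\mathsf R-I)^kf+O(a^{n+1}).$$
By (N2) and (N1), $\partial_v$ preserves $\mathcal N$. The noise is centered, so the differences $\eta-\eta'$ span $V$.

Finally, each support point $\eta$ lies in $V$. Taylor's formula and (N2) show that $f(\cdot-a\eta)\in\mathcal N$ whenever $f\in\mathcal N$. Applying $\mathsf S_\eta$ gives $\mathsf Tf\in\mathcal N$, and Step 2 handles $\mathsf T^{-1}$. ∎

Survival near the saddle supplies nontrivial negligible families.

**Lemma C.2.** *If $r$ is small enough, there are $1$-Lipschitz maps $\Phi_a:E^s\to E^u$ such that the components of*
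$$\Psi_a(x)=P^ux-\Phi_a(P^sx)$$
*belong to $\mathcal N$. Moreover, $\Phi_a(0)\to0$.*

*Proof.* By Lemma A.1(c) and Fubini's theorem, there is a deterministic innovation sequence $\eta_0,\dots,\eta_{N-1}$ with the following property. For $x$ in a set of $\mu_a$-measure at least $1-N\delta_a$, the orbit of $x$ driven by this sequence stays in $B_r$ through time $N$.

With these innovations and $z=0$, the right side of (6) is a contraction of ratio $1/2$ in the maximum norm. Let $x(y)$ be its fixed point, and put
$$\Phi_a(y)=P^ux_0(y)=\sum_{k<N}G_{0k}\{\eta_k-\rho(x_k(y))\}.$$
By (4), the map $y\mapsto x(y)$ has a Lipschitz constant bounded independently of $a$ and $r$. Hence $\operatorname{Lip}\Phi_a=O(r)$, which is at most one for small $r$.

The fixed point is smooth in $y$ by the implicit function theorem. Differentiate (6) $p\ge2$ times. The derivative of order $p$ reappears on the right multiplied by an operator of norm at most $1/2$. All other terms involve only $G$, derivatives of $\rho$ and lower derivatives of $x(y)$. By induction, derivatives of each positive order are bounded uniformly in $a$.

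An orbit that stays in $B_r$ solves (6) with $y=P^sx$ and a bounded $z$. Compare it with $x(y)$ using (7), with $\omega_n=Ke^{-\gamma a(N-n)}$. At $n=0$ this gives
$$|\Psi_a(x)|\le Ke^{-\gamma aN}=O(a^\infty).$$
Since $X\to0$ in probability, it follows that $\Phi_a(0)\to0$. So $\Psi$ is tame and negligible. ∎

The law $\mu_a$ lives at distance of order $\sqrt a$ from the root. The next lemma transfers information to the root itself, with no loss in order.

**Lemma C.3.** *Every $h\in\mathcal N$ satisfies $h_a(0)=O(a^\infty)$.*

*Proof.* Put $\iota_a(y)=y+\Phi_a(y)$, so that $X-\iota_a(P^sX)=\Psi_a(X)$. Call a tame family on $E^s$ negligible if its composition with $P^s$ is negligible. By Lemma C.2, a tame family $h$ is negligible exactly when $h\circ\iota_a$ is.

Define the reduced drift on $E^s$ by
$$\bar g_a(y)=Ay+P^s\rho(\iota_a(y)).$$
It equals $P^sg(\iota_a(y))$ near $0$. For small $r$, its second term has Lipschitz constant at most $1/(2\|A^{-1}\|)$. Thus $\bar g_a$ has a unique zero $y_a$, and
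$$|P^sX-y_a|\le K|\bar g_a(P^sX)|=O_{\mathbb P}(\sqrt a).$$
In particular, $x_a:=\iota_a(y_a)\to0$ and $D\bar g_a(y_a)\to A|_{E^s}$.

For a tame family $\varphi$ on $E^s$, put
$$\mathsf D\varphi(y)=a^{-1}\{\varphi(y-a\bar g_a(y))-\varphi(y)\}.$$
Near $0$ we have $\varphi(y-a\bar g_a(y))=\mathsf T(\varphi\circ P^s)(\iota_a(y))$. Lemma C.1 and (N1) therefore show that $\mathsf D$ preserves negligibility.

Fix $n\ge2$. The operator $\mathsf D$ acts on Taylor polynomials at $y_a$ that have no constant term, modulo terms of degree at least $n$. Its matrix is block triangular by degree. The diagonal blocks converge to those of $q\mapsto-Dq(y)Ay$. The eigenvalues of this limit are $-\sum_i\alpha_i\lambda_i$, where $1\le|\alpha|<n$ and the $\lambda_i$ are the eigenvalues of $A|_{E^s}$. All of them have negative real part.

Consequently, the characteristic polynomial $p_a$ of the matrix has bounded coefficients, and $|p_a(0)|\ge c$. The Cayley–Hamilton theorem, applied to $\varphi-\varphi(y_a)$, gives
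$$\bigl(p_a(\mathsf D)\varphi\bigr)(y)=p_a(0)\varphi(y_a)+O(|y-y_a|^n).$$
The remainder is uniform in $a$ by tameness. Evaluate this identity at $y=P^sX$. If $\varphi$ is negligible, so is the left side, and hence $\varphi(y_a)=O(a^{n/2})$. Taking $\varphi=h\circ\iota_a$, with $n$ arbitrary, yields
$$h_a(x_a)=O(a^\infty)\qquad\text{for all }h\in\mathcal N. \tag{10}$$

Apply (10) to the components of $\mathsf T\Psi$. Since $\Psi_a(x_a)=0$ and $P^sg(x_a)=0$, we have $\Psi_a(T_ax_a)=-ag(x_a)$. Therefore $|x_a|\le K|g(x_a)|=O(a^\infty)$. Combining this with (10) proves the lemma. ∎

*Proof of Theorem 3.4(1).* Vector fields act as derivations, with
$$T_{a*}Y=\mathsf T^{-1}Y\mathsf T,\qquad(T_{a*}Y)(0)=MY(0). \tag{11}$$
Fix a bracket expression $Y=Y_a$ in the generators of $\mathfrak L_a$. By Lemma C.1, each field $(T_a^k)_*Y$ preserves $\mathcal N$. Apply it to $\Psi$ and use Lemma C.3 to obtain
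$$D\Psi_a(0)M^kY_a(0)=O(a^\infty)\qquad(k\ge0).$$
Since $A=(I-M)/a$, the same holds with $A^k$ in place of $M^k$.

The projector $P^u$ is a polynomial in $A$, and $D\Psi_a(0)P^u=P^u$. Hence $P^uY_a(0)=O(a^\infty)$ along the sequence. This vector is a rational function of $a$, so it vanishes identically. The root is fully compatible. ∎

## D The formal stable manifold and the analytic converse

Fix a small $a>0$ with $L_a\subset E^s$, and write $T=T_a$. We identify smooth germs with their Taylor series at $0$.

Let $q$ be a multilinear map from a subspace of $E^s$, invariant under $M$, into $E^u$. By (4),
$$q(My_1,\dots,My_k)=Mq(y_1,\dots,y_k)\ \text{ for all }y_i\quad\Longrightarrow\quad q=0, \tag{12}$$
because $q(y_1,\dots,y_k)=M^{-n}q(M^ny_1,\dots,M^ny_k)\to0$.

It follows that $q\mapsto q(M\cdot)-Mq$ is bijective on homogeneous polynomials $E^s\to E^u$ of each degree. We can therefore solve, degree by degree, for a formal series $\phi=\sum_{k\ge2}\phi_k:E^s\to E^u$ with
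$$\phi\bigl(P^sT(y+\phi(y))\bigr)=P^uT(y+\phi(y)). \tag{13}$$
Put $u(x)=P^ux-\phi(P^sx)$. In the formal coordinates $(P^sx,u)$, equation (13) says that $u\circ T$ vanishes when $u=0$. So there is a matrix series $J$ with
$$u\circ T=Ju,\qquad J(0)=M|_{E^u}. \tag{14}$$

For $v_0,\dots,v_{n-1}\in V$, let $R_n(v_0,\dots,v_{n-1})=x_n$, where $x_0=0$ and $x_{i+1}=Tx_i+v_i$.

**Lemma D.1.** *As formal series on $V^n$, $u\circ R_n=0$ and $(\partial_vu)\circ R_n=0$ for every $v\in V$.*

*Proof.* Let $\mathcal J$ be the space of series $h$ such that $(Y_1\cdots Y_kh)(0)=0$ for all $k\ge0$ and all $Y_i\in\mathfrak L_a$. We show by induction on $k$ that the components of $u$ lie in $\mathcal J$. The case $k=0$ is $u(0)=0$.

Suppose all words of length less than $k$ give zero, and consider $(Y_1\cdots Y_ku)(0)$. Exchanging two adjacent factors changes it by a word of length $k-1$, so it is symmetric. It depends on $Y_1$ only through $Y_1(0)$. It therefore equals $q(Y_1(0),\dots,Y_k(0))$ for a multilinear map $q$ on $L_a$. With $y_i=Y_i(0)$, equations (11) and (14) give
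$$q(My_1,\dots,My_k)=\bigl(Y_1\cdots Y_k(Ju)\bigr)(0)=Mq(y_1,\dots,y_k).$$
The last equality uses the Leibniz rule and the induction hypothesis. Since $L_a\subset E^s$, (12) gives $q=0$.

The space $\mathcal J$ is preserved by $\partial_v$ for $v\in V$. By (11), it is also preserved by $\mathsf T$. Finally,
$$h\circ R_n(v_0,\dots,v_{n-1})=\bigl(\mathsf Te^{\partial_{v_0}}\cdots\mathsf Te^{\partial_{v_{n-1}}}h\bigr)(0),$$
so $h\circ R_n=0$ for every $h\in\mathcal J$. ∎

*Proof of Theorem 3.4(2).* Choose $r$ so that $\overline B_r\subset\mathcal C$ and $\rho(x)=g(x)-Ax$ extends holomorphically near the closed complex ball of radius $r$, with Lipschitz constant at most $1/(2K_0)$ on that ball. Put $\epsilon_0=r/(4K_0)$.

Fix $n$. Let $\eta_0,\dots,\eta_{n-1}$ lie in the complexification of $V$ with $|\eta_k|<2\epsilon_0$, and put $\eta_k=0$ for $k\ge n$. By (5), the right side of
$$x_i=\sum_{k\ge0}G_{ik}\{\eta_k-\rho(x_k)\},\qquad i\ge0,$$
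is a contraction of the set of complex sequences bounded by $r$. Its fixed point $x(\eta)$ is holomorphic in $\eta$, as a uniform limit of holomorphic iterates. It satisfies
$$x(0)=0,\qquad P^sx_0=0,\qquad x_{i+1}=Tx_i+a\eta_i.$$

We claim that the series $u\circ x_n$ is zero. Otherwise, let $q$ be its lowest nonzero homogeneous part. By (14), the part of the same degree in $u\circ x_i$ is $M^{i-n}q$ for $i\ge n$, and this is unbounded in $i$. However, Cauchy's estimates bound the Taylor coefficients of $x_i$ of each degree uniformly in $i$, and hence also those of $u\circ x_i$. This contradiction proves the claim.

Next suppose that $x_0(\eta)$ has a lowest nonzero homogeneous part $e$, which takes values in $E^u$. Then $x_n(\eta)-R_n(a\eta)$ has lowest part $M^ne$. Since $Du(0)=P^u$, the series $u(x_n(\eta))-u(R_n(a\eta))$ has the same lowest part. This contradicts the claim and Lemma D.1. By the identity theorem, $x_0(\eta)=0$ on the whole convex domain of $\eta$.

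Thus every orbit from $0$, driven by innovations in $V$ of norm at most $\epsilon_0$, stays in $\overline B_r$. The Cesàro averages of the laws of this Feller chain have an invariant limit point supported in $\overline B_r\subset\mathcal C$. Hence $w_a^*=1$. ∎

## E Flatness

*Proof of Theorem 4.1.* Since $V\subset E^s$, also $H\subset E^s$. Assume that $g_l(H)\subset H$ for $l<k$, and put $q=P^ug_k|_H$. For each small $a>0$, let $\phi$ be the series from (13). In this proof, $O_l$ denotes a formal series with no terms of degree below $l$.

**Step 1: the first curved term.** Suppose $\phi|_H=O_l$ for some $2\le l\le k$; this holds for $l=2$. For $y\in H$,
$$T(y+\phi(y))=T(y)+M\phi_l(y)+O_{l+1}.$$
Its unstable part is $M\phi_l(y)-aP^ug_l(y)+O_{l+1}$. Its stable part is $y'+O_l$, where $y'=My+O_2$ takes values in $H$. Since $D\phi(0)=0$, the degree-$l$ part of (13) on $H$ reads
$$\phi_l(My)-M\phi_l(y)=-aP^ug_l(y).$$
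For $l<k$ the right side vanishes, so $\phi_l|_H=0$ by (12). By induction, $\phi|_H=Q_a+O_{k+1}$, where $Q_a$ is homogeneous of degree $k$ and
$$Q_a(My)-MQ_a(y)=-aq(y),\qquad y\in H. \tag{15}$$

**Step 2: invariance in the noise directions.** The series $R_d$ takes values in $H$ modulo $O_k$. Its linear part $\sum_iM^{d-1-i}v_i$ maps $V^d$ onto $H$. For $v\in V$, the degree-$(k-1)$ part of $(\partial_vu)\circ R_d$ is $-\partial_vQ_a$ composed with this linear part. Lemma D.1 therefore gives $\partial_vQ_a=0$.

**Step 3: varying the step.** Let
$$W=\{w\in H:\ \partial_wQ_a=0\text{ for all small }a\}.$$
This subspace contains $V$. Take $w\in W$ and differentiate (15) in the direction $w$. Since $Mw=w-aAw$, we obtain
$$(\partial_{Aw}Q_a)(My)=\partial_wq(y). \tag{16}$$
Now differentiate (16) in the direction $M^{-1}v$, with $v\in V$. The left side becomes $(\partial_{Aw}\partial_vQ_a)(My)=0$. Hence
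$$\partial_{(I-aA)^{-1}v}\,\partial_wq=0\qquad\text{for all }v\in V\text{ and all small }a.$$

The polynomial $\partial_wq$ does not depend on $a$. The vectors $(I-aA)^{-1}v$ span $H$, because a linear functional that kills all of them kills every $A^iv$, by the Neumann series. So $\partial_wq$ is constant. It is homogeneous of degree $k-1\ge1$, and therefore zero.

Equation (16) now gives $Aw\in W$. Thus $W$ is $A$-invariant, so $W=H$ and $Q_a=0$. By (15), $q=0$, which proves the main assertion.

Part 1 is the case $k=2$. In part 2 we have $H=E^s$, and induction gives $g_k(E^s)\subset E^s$ for all $k$. For analytic $g$, the map $P^ug$ then vanishes on $E^s$ near $0$. So $E^s$ is locally invariant under the flow and is the local stable manifold. ∎

## F Diffusion and curved examples

### F.1 Proof of Proposition 4.2

Use coordinates $(x,y,z)$ with $(y,z)=(\varrho\sin\theta,\varrho\cos\theta)$. Let $\beta$ be a smooth cutoff, supported in $(1/2,3/2)$ and equal to one near $1$. Put
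$$F_0=\frac{x^2}2+\beta(\varrho)\Bigl\{-\cos\theta-\frac12\sin\theta\tanh x-\frac{(\varrho-1)^2}2\Bigr\}+(1-\beta(\varrho))\frac{\varrho^2}2 .$$
Its Hessian is bounded, and its gradient differs from the identity map by a bounded field.

Near the cylinder $\varrho=1$, the critical points satisfy
$$\varrho=1,\qquad x=\tfrac12\sin\theta\,\operatorname{sech}^2x,\qquad\sin\theta=\tfrac12\cos\theta\tanh x.$$
These equations give $|x|\le|x|/4$, so $x=0$ and $\theta\in\{0,\pi\}$. Both points are nondegenerate.

The other critical points form a compact set disjoint from the cylinder. Let $\psi$ be a smooth cutoff, equal to one near that set and compactly supported away from the cylinder. By Sard's theorem, $F=F_0+\psi\langle b,\cdot\rangle$ has only nondegenerate critical points for almost every small $b$. There are finitely many by compactness. Parts 2 and 3 of Assumption 2.1 then hold with $U=F$.

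Take $m=(0,0,1)$. There
$$A=\begin{pmatrix}1&-1/2&0\\-1/2&1&0\\0&0&-1\end{pmatrix},$$
so for $V=\mathbb Re_1$ the space $H=E^s$ is the $(x,y)$-plane. On the line $x=0$, $z=1$,
$$\partial_zF=-(\varrho-1)\cos\theta-\frac{y\sin\theta}{\varrho^2}=-\frac32y^2+O(y^4).$$
Hence $g_2(H)\not\subset E^s$, and Theorems 4.1 and 3.4 give part 2.

The diffusion preserves the cylinder, on which it reads
$$dx=\bigl(-x+\tfrac12\sin\theta\,\operatorname{sech}^2x\bigr)dt+\sqrt a\,dB,\qquad d\theta=\bigl(-\sin\theta+\tfrac12\cos\theta\tanh x\bigr)dt.$$
It also preserves the closed half $|\theta|\le\pi/2$, since $\dot\theta=\mp1$ at $\theta=\pm\pi/2$. The generator applied to $x^2/2-\cos\theta$ is at most
$$-x^2-\sin^2\theta+|x\sin\theta|+\frac a2\le-\frac12(x^2+\sin^2\theta)+\frac a2 .$$
The time-averaged laws started at $m$ are therefore tight. Any limit point is invariant and has $\mathbb E(x^2+\sin^2\theta)\le a$. On the half cylinder, $|Y-m|^2=x^2+2(1-\cos\theta)\le x^2+2\sin^2\theta$. This proves part 1. ∎

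### F.2 Proof of Proposition 4.3

Fix a smooth $h:\mathbb R\to\mathbb R$ with exactly three zeros, all simple, such that $h(z)=-z$ on $[-1,1]$ and $h(z)=z$ for large $|z|$. Let $\sigma$ be a fair sign. In both examples the saddle is $m=0$.

**Additive noise of lower rank.** Use coordinates $(x,y,p_1,q_1,p_2,q_2,z)$ and put $\Delta=x-y$. Near the origin, define the recursion by
$$\begin{aligned}
x^+&=(1-a)x+a\epsilon\sigma,\\
y^+&=y+a\Delta,\\
p_j^+&=(1-ja)p_j+a(jy^2+2y\Delta),\qquad j=1,2,\\
q_j^+&=(1-ja)q_j+a\Delta^2,\qquad j=1,2,\\
z^+&=(1+a)z+a\{(p_1-y^2)q_2-(p_2-y^2)q_1\}.
\end{aligned}$$
This has the form (1), with additive noise and a polynomial drift that does not depend on $a$.

To extend the drift, start from
$$g^0=(x,\ y-x,\ p_1,\ q_1,\ 2p_2,\ 2q_2,\ h(z)).$$
Let $U$ be half the squared norm of the first six coordinates plus $\int_0^zh$. Then $g^0$ and $U$ satisfy parts 2 and 3 of Assumption 2.1, and $|\nabla U|\le K|g^0|$. Obtain $g$ by adding the nonlinear terms of the polynomial drift, cut off at a small scale $\delta$. Since $|g-g^0|\le K\delta|g^0|$, the roots, their Jacobians and the descent inequality are preserved for small $\delta$.

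Put $I_j=p_j+aq_j-y^2$. The identity $(y^+)^2=y^2+2ay\Delta+a^2\Delta^2$ gives
$$I_j^+=(1-ja)I_j .$$
When $I_1=I_2=0$, the braces in the update of $z$ equal $-aq_1q_2+aq_2q_1=0$. Take $\epsilon$ small relative to $\delta$, and $a\le1/2$. By induction, the chain started at $0$ satisfies
$$I_1=I_2=z=0,\qquad|x|,|y|\le\epsilon,\qquad|p_j|,|q_j|\le6\epsilon^2 .$$
It stays in a compact subset of $\mathcal C$ on which the drift is the polynomial above. Cesàro averaging gives $w_a^*=1$.

Suppose a subspace $L\ni e_x$ satisfies $g(L\cap B_r)\subset L$ for some $r>0$. Then $A$ and $g_2$ map $L$ into itself. From $Ae_x=e_x-e_y$ we get $e_y\in L$. Evaluating $g_2$ at $e_x$ and at $e_x+e_y$ shows that $e_{q_1}+e_{q_2}$ and $e_{p_1}+2e_{p_2}$ lie in $L$. Applying $A$ to these two vectors shows that $L$ contains all four coordinate vectors. Finally, $g_2(e_{p_1}+e_{q_2})=-e_z$. Hence $L=\mathbb R^7$.

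**State-dependent noise of full stable rank.** Let $0\le\psi\le1$ be a smooth, compactly supported function of $(y,z)$, equal to one on $[-1,1]^2$. For a small $\kappa>0$, put $u=z-\kappa y^2$ and
$$g=\bigl(y,\ (1+\psi y^2)h(z)+\kappa\psi y^2(3+y^2)\bigr),\qquad\xi=\sigma\psi\cdot\bigl(1,\ 2y(\kappa-u)\bigr).$$
The roots are the points $(0,z)$ with $h(z)=0$, and their Jacobians are $\operatorname{diag}(1,h'(z))$. For $U=y^2/2+\int_0^zh$ and small $\kappa$,
$$\langle\nabla U,g\rangle\ge y^2+h(z)^2-K\kappa|y\,h(z)|\ge c|g|^2 .$$
The noise is smooth and bounded, and $g=(y,h(z))$ outside a compact set. So Assumption 2.1 holds.

On the square $[-1,1]^2$, with $\Delta=\sigma-y$, the update is
$$y^+=y+a\Delta,\qquad z^+=z+a(2\kappa y\Delta+u\Delta^2).$$
Consequently,
$$u^+=u+a(u-\kappa a)\Delta^2 .$$
For $a\le1$, the compact arc $\{z=\kappa(y^2+a),\ |y|\le1\}$ is therefore invariant. It lies in $\mathcal C$ when $\kappa<1/4$, so $w_a^*=1$.

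At the origin, $A=\operatorname{diag}(1,-1)$ and $\bar S=\operatorname{diag}(1/2,0)$, while $g_2(e_y)=3\kappa e_z\notin E^s$. ∎
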